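\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\W}{\mathbb W}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathbb I}

\begin{document}

\begin{frontmatter}

\title{Exponential Utility Maximization without Admissibility: Sharp Conditions on Vanishing and Random Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dolinsky solved the exponential utility maximization problem, with no admissibility constraint, for a Gaussian price whose law is equivalent to the Wiener measure and a deterministic information delay which is bounded away from zero. We find how far the assumption on the delay can be relaxed in these markets. If at time $t$ the investor knows the prices up to a deterministic time $\tau(t)$, the solution remains valid if and only if $\tau(t-)<t$ for all $t>0$. If the $\tau(t)$ are stopping times, we give a necessary and sufficient condition on their laws under the Wiener measure for a maximizer to exist for $\tau$ and for every stochastically slower delay. In particular, a bound $\PP(t-\tau(t)<x)\leq L(x)$, $0<x\leq t\leq T$, with $L$ nondecreasing, guarantees a maximizer exactly when $\int_0^T\log L(x)dx=-\infty$. Otherwise we construct a price dependent delay which obeys the bound, is bounded away from zero on almost every path, and allows arbitrage.
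\end{abstract}

\end{frontmatter}

\section{Introduction and the Main Results}\label{sec:1}

A delay in the flow of information is a market friction, but it has a convenient side effect. Continuous time models usually need an admissibility constraint to exclude doubling strategies \cite{HK}. Indeed, by Dudley's theorem \cite{Du}, every measurable function of a Brownian path is a stochastic integral. An investor who learns the outcome of each bet only after a fixed lag cannot double infinitely often. Building on the discrete time results of \cite{DZ}, Dolinsky \cite{D} solved the exponential utility maximization problem for such an investor in a Gaussian market, over \emph{all} trading strategies.

This note asks how much delay is needed for that purpose. We let the delay vanish at some times, and we let it be random and depend on past prices. The answer is given by a single functional inequality, which becomes an explicit test for deterministic delays and for time-homogeneous bounds on a random delay.

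We begin with the model. Fix $T>0$ and let $(U,X)$ be the coordinates on $\Omega:=[0,1]\times C[0,T]$. The process $X$ is the price of the risky asset, and the interest rate is zero. The variable $U$ is a source of randomness for the delay, known at time $0$. We identify each probability measure on $C[0,T]$ with its product with the Lebesgue measure, so $U$ is always uniform and independent of $X$. Let $\W$ be the Wiener measure and let $(\F_t)$ be the $\W$-augmentation of $\sigma(U,X_s:s\leq t)$.

Throughout, the market measure $\PP$ is Gaussian and equivalent to $\W$. By Shepp's theorem (\cite{S}, see also \cite{C1}),
\begin{equation}\label{shepp}
\frac{d\PP}{d\W}=\exp\left(c+\int_0^T a(t)dX_t+\int_0^T\int_0^t f(t,s)dX_sdX_t\right).
\end{equation}
Here $c\in\mathbb R$, $a\in L^2[0,T]$, and $f\in L^2([0,T]^2)$ is a symmetric kernel whose integral operator $F$ has its spectrum in $(-\infty,1)$. The kernel is determined by $\mathrm{Var}_{\PP}(\int_0^T\phi\,dX)=\langle (I-F)^{-1}\phi,\phi\rangle$, $\phi\in L^2[0,T]$, and $a=0$ if $X$ is centered.

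A \emph{delay} is a process $\tau=(\tau(t))_{0\leq t\leq T}$ with nondecreasing right-continuous paths such that each $\tau(t)$ is a stopping time of $(\F_s)$ with values in $[0,t]$. The investor's information is $\mathcal G_t:=\F_{\tau(t)}$. Let $\A(\tau)$ be the set of all $(\mathcal G_t)$-progressively measurable processes $\gamma$ with $\int_0^T\gamma_t^2dt<\infty$ a.s., identified when they agree $dt\otimes\W$-a.e. Write $V^\gamma_t:=\int_0^t\gamma_sdX_s$. The problem is to
\begin{equation}\label{problem}
\mbox{maximize}\quad \E_{\PP}\left[-\exp\left(-V^\gamma_T\right)\right]\quad\mbox{over}\quad\gamma\in\A(\tau).
\end{equation}
In \cite{D} the delay is deterministic and \emph{strict}, that is, for some $\epsilon>0$,
\begin{equation}\label{strict}
\tau(t)\leq(t-\epsilon)^+,\quad t\in[0,T].
\end{equation}

Our replacement for (\ref{strict}) involves only the law of each $\tau(t)$. Set
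$$q_\tau(s,t):=\W(\tau(t)>s),\quad 0\leq s\leq t\leq T.$$
We say that a delay $\tau'$ is \emph{slower} than $\tau$ if $q_{\tau'}\leq q_\tau$. A \emph{profile} for $\tau$ is a continuous nonincreasing function $\psi:[0,T]\to[0,\infty)$ such that $\psi(T)=0$ and
\begin{equation}\label{profile}
\psi(s)\leq 2\psi(t)+q_\tau(s,t),\quad 0\leq s\leq t\leq T.
\end{equation}
One may think of $\psi(t)$ as the probability that a doubling investor is still in debt at time $t$. Without news she can at best halve it. Define the \emph{doubling index}
$$\Delta(\tau):=\sup\{\psi(0):\ \psi\mbox{ is a profile for }\tau\}.$$
Taking $(s,t)=(0,T)$ in (\ref{profile}) shows that $0\leq\Delta(\tau)\leq1$. A slower delay has fewer profiles, so its index is no larger.

\begin{thm}\label{thm1}
Let $\tau$ be a delay.
\begin{enumerate}
\item[(i)] Suppose that $\Delta(\tau)=0$. Then $V^\gamma$ is a $\W$-martingale for every $\gamma\in\A(\tau)$ with $\E_{\W}[(V^\gamma_T)^-]<\infty$. Problem (\ref{problem}) has a unique maximizer, and its value is at most $-e^c$.
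\item[(ii)] Suppose that $0<p<\Delta(\tau)/2$. Then there are a delay $\tau'$ slower than $\tau$, which satisfies (\ref{strict}) a.s. with a random $\epsilon>0$, and a strategy $\gamma\in\A(\tau')$ such that
$$V^\gamma_T\geq0\ \ \mbox{a.s.}\qquad\mbox{and}\qquad\W(V^\gamma_T\geq1)\geq p.$$
\item[(iii)] Every $\gamma\in\A(\tau)$ satisfies $\E_{\W}[\exp(-V^\gamma_T)]\geq1-\Delta(\tau)$. If $V^\gamma_T\geq0$ a.s., then $\W(V^\gamma_T>0)\leq\Delta(\tau)$.
\end{enumerate}
Consequently, (\ref{problem}) has a maximizer for every delay slower than $\tau$ if and only if $\Delta(\tau)=0$.
\end{thm}

Thus, over all delays slower than $\tau$, the supremum of the $\W$-probability of a riskless profit lies between $\Delta(\tau)/2$ and $\Delta(\tau)$.

For deterministic delays we obtain the exact range of validity of the solution found in \cite{D}. Put $\tau^{-1}(s):=T\wedge\inf\{t:\tau(t)\geq s\}$. A Volterra kernel is an element $h\in L^2([0,T]^2)$ with $h(t,s)=0$ for $s>t$. Identities between kernels hold almost everywhere.

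\begin{thm}\label{thm2}
Let $\tau$ be a deterministic delay. There is exactly one pair of Volterra kernels $(\kappa,g)$, with $\kappa$ vanishing on $\{t<\tau^{-1}(s)\}$ and $g$ vanishing on $\{t\geq\tau^{-1}(s)\}$, which solves
\begin{equation}\label{kernel}
f(t,s)-\kappa(t,s)+g(t,s)=\int_s^T\left(f(t,u)-\kappa(t,u)\right)g(u,s)du,\quad s\leq t.
\end{equation}
The strategy $\hat\gamma_t:=a(t)+\int_0^t\kappa(t,s)dX_s$ is optimal among those $\gamma\in\A(\tau)$ for which $V^\gamma$ is a $\W$-martingale. Its expected utility is
\begin{equation}\label{value}
-\exp\left(c-\int_0^T\int_0^t\left(f(t,s)\tilde g(t,s)+\tfrac12g^2(t,s)\right)dsdt\right),
\end{equation}
where $\tilde g(t,s):=g(t,s)-\int_0^sg(t,u)g(s,u)du$. For the unconstrained problem (\ref{problem}) there are two cases.
\begin{enumerate}
\item[(i)] If $\tau(t-)<t$ for all $t\in(0,T]$, then $\hat\gamma$ is the unique maximizer and the value is (\ref{value}).
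\item[(ii)] If $\tau(t^*-)=t^*$ for some $t^*\in(0,T]$, then every real $\F_{t^*}$-measurable random variable equals $V^\gamma_T$ for some $\gamma\in\A(\tau)$. The value is $0$ and it is not attained.
\end{enumerate}
\end{thm}

Case (i) includes observation at finitely many dates with no lag, and delays which vanish at time $0$. On the other hand, $\tau(t)<t$ on $(0,T)$ is not enough. Our last result treats random delays under the market measure.

\begin{thm}\label{thm3}
Let $L:(0,T]\to[0,1]$ be nondecreasing, and consider the delays which satisfy
\begin{equation}\label{bound}
\PP(t-\tau(t)<x)\leq L(x),\quad 0<x\leq t\leq T.
\end{equation}
Problem (\ref{problem}) has a maximizer for all of them if and only if
\begin{equation}\label{log}
\int_0^T\log L(x)dx=-\infty.
\end{equation}
If (\ref{log}) holds, all of them have index zero. If it fails, one of them is strict on almost every path and admits a strategy with $V^\gamma_T\geq0$ a.s. and $\PP(V^\gamma_T\geq1)>0$.
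\end{thm}

\begin{rem}
Condition (\ref{log}) holds if $L$ is an inverse Gaussian or an inverse gamma distribution function. It fails for the exponential, gamma and log-normal distributions.

In particular, the constant $\epsilon$ in (\ref{strict}) may be replaced in the existence statement by a random variable with $\E_{\PP}[e^{\lambda/\epsilon}]<\infty$ for some $\lambda>0$. For $0<\nu<1$ the condition $\E_{\PP}[\exp(\epsilon^{-\nu})]<\infty$ is not sufficient. To see this, let $\epsilon:=T\wedge\inf\{t-\tau(t):\tau(t)>0\}$ and $x\leq T/2$. If $\epsilon<x$, then $\tau((s+2x)\wedge T)>s$ for some $s\in\{0,x,2x,\dots\}\cap[0,T)$. So (\ref{bound}) gives $\PP(\epsilon<x)\leq\lceil T/x\rceil L(2x)$. Now apply Theorem \ref{thm3} with $L(x)=\exp(-x^{-\nu'})$, where $\nu<\nu'<1$.
\end{rem}

The closest earlier result is Lemma 5.3 of Dolinsky and Zuk \cite{DZ1}. As used in \cite{D}, it says that a Brownian integral with a constant positive delay has mean zero once its negative part is integrable. Its discrete time counterpart for local martingales is classical \cite{JS}. The recent application \cite{D2} also assumes a constant positive delay. Theorem \ref{thm1}(i) extends that lemma, and part (ii) shows that no weaker bound on the laws of the $\tau(t)$ would do.

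Equation (\ref{kernel}), the strategy $\hat\gamma$ and formula (\ref{value}) are due to \cite{D}. What is new in Theorem \ref{thm2} is their validity beyond (\ref{strict}) and the point at which it ends. Part (ii) of that theorem is a delayed version of \cite{Du}; for related representations in discrete time see \cite{La}. A minimal waiting time between trades is used to exclude arbitrage with simple strategies in \cite{C2,JPS}, and \cite{BSV} allows random waiting times under a topological condition. We are not aware of an earlier distributional criterion such as (\ref{profile}) or (\ref{log}). For random delays we do not obtain a formula for the maximizer.

\subsection{Computational Examples}

First take the market of the example in \cite{D}. There $T=1$ and $\PP$ is the law of $B_t+tZ$, with $B$ a Brownian motion and $Z\sim N(\mu,\sigma^2)$ independent of $B$. With $d(s):=\tau^{-1}(s)-s$, the computation in \cite{D} turns (\ref{value}) into
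$$-\frac1{\sqrt{1+\sigma^2}}\exp\left(\frac{\sigma^2-\mu^2}{2(1+\sigma^2)}+\frac{\sigma^4}{2(1+\sigma^2)}\int_0^1\frac{d(s)}{1+\sigma^2(1-d(s))}ds\right).$$
Fix $\lambda\in(0,1)$ and compare the delays
$$\tau_1(t)=\lambda t,\qquad \tau_2(t)=\left(1-\frac{1-t}{\lambda}\right)^+.$$
For both of them $d$ is uniformly distributed on $[0,1-\lambda]$ under the Lebesgue measure. So for both of them (\ref{value}) equals
$$-\exp\left(-\frac{\mu^2}{2(1+\sigma^2)}\right)\left(\frac{(1+\sigma^2)^\lambda}{1+\lambda\sigma^2}\right)^{\frac1{2(1-\lambda)}}.$$
By Theorem \ref{thm2} this is the value of (\ref{problem}) for $\tau_1$. Since $\tau_2(1-)=1$, the value for $\tau_2$ is $0$.

Next we compute an index. Let $0=t_0<t_1<\cdots$ increase to $T$ and let $1\geq p_1\geq p_2\geq\cdots$ tend to $0$. Put
$$\tau(t):=\sup\{t_k:\ k\geq1,\ t_k\leq t,\ U<p_k\},\qquad\sup\emptyset:=0.$$
The price history is thus revealed at the date $t_k$ with probability $p_k$. For $t_{k-1}\leq s<t_k$ we have $q_\tau(s,t)=p_k\I_{t\geq t_k}$. A profile satisfies $\psi(t_{k-1})\leq2\psi(t_k)$ by continuity, and $\psi(t_{k-1})\leq p_k$ by the choice $t=T$. Hence $\psi(0)\leq\ell:=\inf_k2^{k-1}p_k$. The piecewise linear function with $\psi(t_k)=2^{-k}\ell$ is a profile, and so
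$$\Delta(\tau)=\inf_{k\geq1}2^{k-1}p_k.$$

This particular $\tau$ admits no arbitrage, even if $\ell>0$. Indeed, on the event $\{U\geq p_k\}\in\F_0$ it agrees with $\tau\wedge t_{k-1}$, whose index is zero, and these events exhaust $\Omega$ up to a null set. So the passage to another delay in Theorem \ref{thm1}(ii) cannot be avoided.

\section{Proof of Theorem \ref{thm1}}\label{sec:2}

In an eigenbasis of $F$ the exponent in (\ref{shepp}) is $c+\sum_i(a_iZ_i+\frac12\lambda_i(Z_i^2-1))$. The $Z_i$ are independent standard normal variables under $\W$, $\sum_i(a_i^2+\lambda_i^2)<\infty$ and $\sup_i\lambda_i<1$. Hence $\E_{\W}[(d\PP/d\W)^r]<\infty$ for all $r$ in an open interval containing $[0,1]$. By H\"older's inequality there are $M\geq1$ and $\beta\in(0,1)$, depending on $\PP$, such that for every random variable $Y\geq0$
\begin{equation}\label{holder}
\E_{\W}[Y^\beta]\leq M\left(\E_{\PP}[Y]\right)^\beta,\qquad \E_{\PP}[Y^\beta]\leq M\left(\E_{\W}[Y]\right)^\beta.
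\end{equation}

The positive results rest on the classical device of averaging over changes of sign. The index controls the probability of the set on which this device fails.

\begin{lem}\label{lem1}
Let $\gamma\in\A(\tau)$, $r\in[0,T]$ and $\eta>0$. There is an event $A$ with $\W(A^c)\leq\Delta(\tau)+\eta$ such that
$$\E_{\W}\left[(V^\gamma_T-V^\gamma_r)\I_{A\cap B}\right]\leq\eta$$
for every $B\in\F_r$ with $\E_{\W}[(V^\gamma_T-V^\gamma_r)^-\I_B]<\infty$.
\end{lem}
\textbf{Proof:}
Write $V=V^\gamma$ and $q=q_\tau$. The function
$$w(h):=\E_{\W}\left[1\wedge\frac1\eta\sup_{|t-s|\leq h}|V_t-V_s|\right],\quad h\geq0,$$
is nondecreasing and subadditive, and $w(0)=w(0+)=0$. For $x\in[0,T]$ let $\psi(x)$ be the infimum of
\begin{equation}\label{cost}
\sum_{k=0}^{n-1}2^k\left(w(s_k-t_k)+q(s_k,t_{k+1})\right)
\end{equation}
over all $n\geq1$ and all grids $x=t_0\leq s_0\leq t_1\leq\cdots\leq s_{n-1}\leq t_n=T$.

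We claim that $\psi$ is a profile. Since $q(s,s)=0$, we have $\psi(T)=0$. Let $x\leq x'$. Replacing every point of a grid from $x$ by its maximum with $x'$ increases no term of (\ref{cost}). Moving the first point of a grid from $x'$ back to $x$ adds at most $w(x'-x)$. Hence
$$0\leq\psi(x)-\psi(x')\leq w(x'-x).$$
Finally, placing the points $t_0=s_0=x$ in front of a grid from $x'$ gives $\psi(x)\leq q(x,x')+2\psi(x')$. This proves the claim. In particular $\psi(r)\leq\Delta(\tau)$. Fix a grid from $r$ for which (\ref{cost}) is at most $\Delta(\tau)+\eta$.

Let $\theta_k:\Omega\to\Omega$ change the sign of the increments of $X$ on $[s_k,t_{k+1}]$, keeping $U$, $X_0$ and the increments outside this interval. The maps $\theta_k$ are commuting involutions which preserve $\W$. For $J\subset\{0,\dots,n-1\}$ let $\theta_J$ be the composition of the $\theta_j$, $j\in J$. If $j\geq k$, then $\theta_j$ leaves every $\F_{s_k}$-measurable random variable unchanged a.s. Set
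$$E_k:=\{\tau(t_{k+1})>s_k\}\in\F_{s_k},\qquad \xi_k:=\I_{E_k^c}\left(V_{t_{k+1}}-V_{s_k}\right).$$

The restriction of $\gamma$ to $[0,t_{k+1}]$ is $\mathcal B([0,t_{k+1}])\otimes\F_{\tau(t_{k+1})}$-measurable. Hence $\I_{E_k^c}\gamma$ is an $\F_{s_k}$-measurable random element of $L^2[s_k,t_{k+1}]$. Approximating it by step functions with $\F_{s_k}$-measurable values, we get $\xi_k\circ\theta_k=-\xi_k$ a.s. Therefore
\begin{equation}\label{cancel}
\sum_{J\subset\{0,\dots,n-1\}}\xi_k\circ\theta_J=0\quad\mbox{a.s.},\quad 0\leq k<n.
\end{equation}

Now put
$$Z_k:=\I_{E_k}+1\wedge\frac{|V_{s_k}-V_{t_k}|}{\eta},\qquad Z:=\sum_{k=0}^{n-1}\ \sum_{J\subset\{0,\dots,k-1\}}Z_k\circ\theta_J,$$
and $A:=\{Z<1\}$. For $j<k$ the map $\theta_j$ permutes the terms of the $k$th inner sum. For $j\geq k$ it fixes them, because $Z_k$ is $\F_{s_k}$-measurable. So $A$ is invariant under all the $\theta_j$, up to null sets. The $k$th inner sum has $2^k$ terms, so $\E_{\W}[Z]$ is at most (\ref{cost}). Markov's inequality gives $\W(A^c)\leq\Delta(\tau)+\eta$.

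On $A$ none of the events $E_k$ occurs and $\sum_k|V_{s_k}-V_{t_k}|<\eta$. Thus
$$Y:=(V_T-V_r)\I_{A\cap B}\leq\Big(\eta+\sum_k\xi_k\Big)\I_{A\cap B}.$$
The event $A\cap B$ is invariant, so (\ref{cancel}) gives $2^{-n}\sum_JY\circ\theta_J\leq\eta$ a.s. The variables $Y\circ\theta_J$ have the same law and integrable negative parts. Taking expectations completes the proof.
\qed

\medskip
The next lemma turns a profile into a delay with a doubling strategy.

\begin{lem}\label{lem2}
Let $\psi:[0,T]\to[0,1]$ be continuous and nonincreasing with $\psi(T)=0$, and let $0<p<\psi(0)/2$. There is a delay $\tau'$, strict on almost every path, such that
\begin{equation}\label{dom}
q_{\tau'}(s,t)\leq\left(\psi(s)-2\psi(t)\right)^+,\quad 0\leq s\leq t\leq T,
\end{equation}
and there is $\gamma\in\A(\tau')$ with $V^\gamma_T\geq0$ a.s. and $\W(V^\gamma_T\geq1)\geq p$.
\end{lem}
\textbf{Proof:}
Let $\ell:=\psi(0)$ and choose $\eta>0$ with $(\ell/2-\eta)/(1+\eta)\geq p$. Set
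$$Y:=(1+\eta)U,\qquad H:=\{\ell/2+\eta<Y<\ell\},$$
so that $H\in\F_0$ and $\W(H)\geq p$. The following definitions are made on $H$. For $k\geq0$ let
$$y_k:=2^{-k}\left(Y-\eta(1-2^{-k})\right).$$
Then $y_k\in I_k:=(2^{-k-1}\ell,2^{-k}\ell)$ and $y_{k+1}<y_k/2$. Let $a_k$ and $b_k$ be the first times at which $\psi$ equals $y_k$ and $y_k/2$, respectively. These times are $\F_0$-measurable, and
$$a_{-1}:=b_{-1}:=0<a_0<b_0<a_1<b_1<\cdots<T.$$
The $k$th bet will be held on $(b_{k-1},a_k]$, and its outcome will be reported at time $b_k$.

Under $\W$, given $\F_0$, the variables
$$\xi_k:=\frac{X_{a_k}-X_{b_{k-1}}}{\sqrt{a_k-b_{k-1}}},\quad k\geq0,$$
are independent and standard normal. Let $\Phi$ be their distribution function, and choose $z_k>0$ so small that $\prod_{k\geq0}(2\Phi(z_k))\leq1+\eta$. The events
$$H_k:=H\cap\{\xi_j<z_j\mbox{ for all }0\leq j<k\}\in\F_{a_{k-1}}$$
decrease, and
\begin{equation}\label{half}
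\W(H_k\mid\F_0)\leq(1+\eta)2^{-k}\I_H.
\end{equation}
In particular, only finitely many of them occur a.s. Define
$$\tau'(t):=\sup\{a_k:\ k\geq0,\ H_k\mbox{ occurs and }b_k\leq t\},\qquad\sup\emptyset:=0.$$
This process is nondecreasing and right-continuous, and $\tau'(t)\leq t$. It vanishes outside $H$. On $H$ it satisfies (\ref{strict}) with $\epsilon=\min\{b_k-a_k:H_k\mbox{ occurs}\}$, which is positive a.s.

Since $H_k$ decreases and $b_k$ increases, only the first $k$ with $a_k>s$ matters for the event $\{\tau'(t)>s\}$. Hence
$$\{\tau'(t)>s\}=\bigcup_{k\geq0}H_k\cap\{a_{k-1}\leq s<a_k,\ b_k\leq t\}\in\F_s,$$
and $\tau'$ is a delay.

Next we prove (\ref{dom}). If $s<a_k$ and $b_k\leq t$, then $y_k\leq\psi(s)$ and $y_k/2\geq\psi(t)$. So $y_k$ lies in the possibly empty interval $J:=[2\psi(t),\psi(s)]$. The law of $y_k$ on $H$ is carried by $I_k$ and has density at most $2^k/(1+\eta)$. The intervals $I_k$ are disjoint, so (\ref{half}) gives
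$$q_{\tau'}(s,t)\leq\sum_{k\geq0}\W(H_k\cap\{y_k\in J\})\leq\sum_{k\geq0}|J\cap I_k|\leq|J|,$$
where $|\cdot|$ denotes the Lebesgue measure. This is (\ref{dom}).

Finally, let $\Pi_k:=\prod_{0\leq j<k}(1-\xi_j/z_j)$ and
$$\gamma_t:=\sum_{k\geq0}\frac{\Pi_k}{z_k\sqrt{a_k-b_{k-1}}}\,\I_{H_k}\I_{b_{k-1}<t\leq a_k}.$$
For fixed $t$ the $k$th term is $\F_{a_{k-1}}$-measurable and vanishes outside the event $\{a_{k-1}\leq\tau'(t)\}$. Hence it is $\F_{\tau'(t)}$-measurable. Each term is left-continuous and the sum has finitely many nonzero terms a.s., so $\gamma\in\A(\tau')$.

Outside $H$ we have $V^\gamma_T=0$. On $H_k$ we have $\Pi_k>0$ and $V^\gamma_{a_k}=1-\Pi_{k+1}$. On $H_k\setminus H_{k+1}$ trading stops at $a_k$ and $\xi_k\geq z_k$, so $V^\gamma_T=1-\Pi_{k+1}\geq1$. Thus $V^\gamma_T\geq1$ a.s. on $H$.
\qed

\medskip
With these two lemmas we can give the \textbf{proof of Theorem \ref{thm1}}.

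\medskip\noindent
\textbf{Proof:} We divide the argument into three steps.

\medskip\noindent
\textbf{Step I:} We prove (ii) and (iii). For (ii), choose a profile with $\psi(0)>2p$ and apply Lemma \ref{lem2}. By (\ref{profile}) and (\ref{dom}), $\tau'$ is slower than $\tau$. Adding the strategy of Lemma \ref{lem2} to any strategy with finite expected utility strictly increases that utility. So (\ref{problem}) has no maximizer for $\tau'$. The last assertion of the theorem will therefore follow from (i).

For (iii) we may assume that $\E_{\W}[\exp(-V^\gamma_T)]<\infty$, so that $(V^\gamma_T)^-$ is integrable. Lemma \ref{lem1} with $r=0$ and $B=\Omega$ gives
$$\E_{\W}[\exp(-V^\gamma_T)]\geq\E_{\W}[(1-V^\gamma_T)\I_A]\geq1-\Delta(\tau)-2\eta.$$
Let $\eta\to0$. If $V^\gamma_T\geq0$, apply the result to $n\gamma$ and let $n\to\infty$ to get $\W(V^\gamma_T=0)\geq1-\Delta(\tau)$.

\medskip\noindent
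\textbf{Step II:} Assume from now on that $\Delta(\tau)=0$. We prove the martingale property. Let $V=V^\gamma$ satisfy $\E_{\W}[V_T^-]<\infty$. Fix $r\in[0,T]$ and an event $B\in\F_r$ on which $V_r$ is bounded, and put $Y:=(V_T-V_r)\I_B$. Lemma \ref{lem1} provides events $A_n$ with $\W(A_n^c)\leq2^{-n}$ and
$$\E_{\W}[Y^+\I_{A_n}]\leq\E_{\W}[Y^-]+2^{-n}.$$
By Fatou's lemma, $\E_{\W}[Y^+]\leq\E_{\W}[Y^-]$. The case $r=0$, $B=\Omega$ shows that $V_T$ is integrable. The same argument then applies to $-\gamma$, and so $\E_{\W}[Y]=0$. As $B$ was arbitrary, $V_r=\E_{\W}[V_T\mid\F_r]$.

Now let $\E_{\PP}[e^{-V_T}]<\infty$. By (\ref{holder}), $\E_{\W}[e^{-\beta V_T}]<\infty$, so $V$ is a $\W$-martingale. Jensen's inequality and (\ref{shepp}) give
$$\E_{\PP}[e^{-V_T}]\geq\exp\left(\E_{\W}\left[\log\frac{d\PP}{d\W}-V_T\right]\right)=e^c.$$
Two maximizers have the same terminal gain, by strict concavity. Their gain processes are $\W$-martingales, so they coincide, and so do the strategies.

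\medskip\noindent
\textbf{Step III:} It remains to prove existence. We use convex combinations, in the spirit of Delbaen and Schachermayer \cite{DS}. To keep the limit measurable with respect to the delayed filtration, we make the integrands converge pointwise.

Let $\mathcal C$ be the convex set of all $\gamma\in\A(\tau)$ with $\E_{\PP}[\exp(-V^\gamma_T)]\leq1$. By (\ref{holder}), Step II and Doob's inequality, there is a constant $C$ such that
\begin{equation}\label{apriori}
\E_{\W}\left[\sup_{t\leq T}\left((V^\gamma_t)^-\right)^2\right]\leq C,\qquad\E_{\W}|V^\gamma_T|=2\E_{\W}[(V^\gamma_T)^-]\leq C,\qquad\gamma\in\mathcal C.
\end{equation}
Stopping when $|V^\gamma|$ reaches $m$, we get for all $m,x>0$
\begin{equation}\label{tight}
\W\left(\int_0^T\gamma_t^2dt>x\right)\leq\frac Cm+\frac{m^2}x,\quad\gamma\in\mathcal C.
\end{equation}
It\^o's formula for $v\mapsto|v|-\log(1+|v|)$ gives, after localization,
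\begin{equation}\label{weighted}
\E_{\W}\left[\int_0^T\frac{\gamma_t^2}{(1+|V^\gamma_t|)^2}dt\right]\leq2C,\quad\gamma\in\mathcal C.
\end{equation}

Take a maximizing sequence $\gamma^n\in\mathcal C$ and write $V^n:=V^{\gamma^n}$. By Koml\'os' theorem \cite{K}, a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge a.e. to a finite limit. We apply it to $(V^n)$ and the measure $(dt+\delta_T)\otimes\W$. The Ces\`aro means are again a maximizing sequence. So we may assume that $V^n_T$ converges a.s. to a finite limit $Y$, and that $S_t:=\sup_n|V^n_t|$ is finite $dt\otimes\W$-a.e. By Fatou's lemma, $\E_{\PP}[-e^{-Y}]$ is at least the value of (\ref{problem}).

By (\ref{weighted}), $(\gamma^n)$ is bounded in $L^2$ of the measure $(1+S)^{-2}dt\otimes\W$, which is equivalent to $dt\otimes\W$. By Mazur's lemma we may replace $\gamma^n$ by a convex combination of $\gamma^n,\gamma^{n+1},\dots$, and pass to a subsequence, so that $\gamma^n$ converges $dt\otimes\W$-a.e. We still have $\gamma^n\in\mathcal C$ and $V^n_T\to Y$. Let $\gamma$ be the limit where it exists in $\mathbb R$, and $0$ elsewhere. It is $(\mathcal G_t)$-progressively measurable, and $\int_0^T\gamma_t^2dt<\infty$ a.s. by Fatou's lemma and (\ref{tight}). Thus $\gamma\in\A(\tau)$, and it suffices to show that $V^\gamma_T\geq Y$.

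Fix $m,\eta>0$. Let
$$D:=\Big\{Y>V^\gamma_T,\ \max_{t\leq T}|V^\gamma_t|<m\Big\},\qquad Z_t:=\W(D\mid\F_t)=Z_0+\int_0^t\zeta_sdX_s,$$
where $\zeta$ is given by the martingale representation theorem. Put $\phi^n:=\gamma^n-\gamma$ and $N^n:=V^n-V^\gamma$. We have
$$\int_0^T|\phi^n\zeta|dt\leq\int_0^T(|\phi^n|\wedge|\zeta|)|\zeta|dt+\|\phi^n\|_{L^2[0,T]}\left(\int_0^T\zeta^2\I_{|\phi^n|>|\zeta|}dt\right)^{1/2}.$$
The two integrals on the right tend to $0$ a.s. by dominated convergence. The norms are bounded in probability by (\ref{tight}). So the left side tends to $0$ in probability.

Let $\rho_n$ be the first time at which $|V^\gamma_t|\geq m$ or $\int_0^t|\phi^n\zeta|ds\geq\eta$, and $\rho_n:=T$ if there is no such time. The local martingale $ZN^n-\int_0^{\cdot}\phi^n\zeta\,ds$, stopped at $\rho_n$, is bounded below by the integrable variable $-\sup_t(V^n_t)^--m-\eta$. It is therefore a supermartingale, and
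$$\E_{\W}\left[\I_DN^n_{\rho_n}\right]=\E_{\W}\left[Z_{\rho_n}N^n_{\rho_n}\right]\leq\eta.$$
Since $\W(D\cap\{\rho_n<T\})\to0$, the variables $\I_DN^n_{\rho_n}$ tend to $\I_D(Y-V^\gamma_T)$ in probability. Their negative parts are bounded in $L^2(\W)$ by (\ref{apriori}). Fatou's lemma gives $\E_{\W}[\I_D(Y-V^\gamma_T)]\leq\eta$. As $\eta$ was arbitrary, $\W(D)=0$. Letting $m\to\infty$ we conclude that $V^\gamma_T\geq Y$ a.s.
\qed

\section{Proof of Theorem \ref{thm2}}\label{sec:3}

\noindent
\textbf{Proof:} There are four steps. The first follows the construction in \cite{D}. We include it to show that it does not need (\ref{strict}).

\medskip\noindent
\textbf{Step I:} We solve (\ref{kernel}) and compute the utility of $\hat\gamma$. For $t<T$, the inequality $t\geq\tau^{-1}(s)$ is equivalent to $s\leq\tau(t)$.

If $s<t<\tau^{-1}(s)$, then $\kappa(t,u)=0$ for all $u\geq s$. In this region (\ref{kernel}) reads $(I-F_s)g(\cdot,s)=-f(\cdot,s)$, where $F_s$ is the compression of $F$ to $L^2[s,\tau^{-1}(s)]$. The operators $I-F_s$ are bounded below by the minimum of the spectrum of $I-F$, which is positive. So $g$ is uniquely determined and square integrable. Its integral operator $G$ is a Volterra operator, hence quasinilpotent.

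For $s\leq\tau(t)$, equation (\ref{kernel}) reads
$$\left((I-G^*)\kappa(t,\cdot)\right)(s)=f(t,s)-\int_s^Tf(t,u)g(u,s)du.$$
The right side is square integrable in $(t,s)$. The subspace $L^2[0,\tau(t)]$ is invariant under $G^*$ and under $(I-G^*)^{-1}=\sum_{n\geq0}(G^*)^n$. So $\kappa$ is also uniquely determined and square integrable. Its support shows that $\hat\gamma$ has a version in $\A(\tau)$, and $V^{\hat\gamma}$ is a square integrable $\W$-martingale.

Let $K$ be the integral operator of $\kappa$ and put $R:=I-F+K+K^*$. For $s<t$ we have $\kappa(u,t)g(u,s)=0$, since $\tau^{-1}(t)\leq u<\tau^{-1}(s)$ is impossible. Hence (\ref{kernel}) says that the kernel of $R(I-G)-I$ vanishes on $\{s<t\}$. The same then holds for $(I-G^*)R(I-G)-I$. This Hilbert--Schmidt operator is self-adjoint, so it is zero. Thus
\begin{equation}\label{factor}
R^{-1}=(I-G)(I-G^*).
\end{equation}

By Hitsuda's theorem (\cite{H}, see also \cite{C1}), there are a Gaussian measure $\Q\sim\W$ and an $(\F_t)$-Brownian motion $B$ under $\Q$ such that
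$$dX_t=dB_t+b_tdt,\qquad b_t:=-\int_0^tg(t,s)dB_s.$$
This measure is centered and its covariance operator is (\ref{factor}). Applying (\ref{shepp}) to $\Q$ we get, for some constant $\hat c$,
\begin{equation}\label{Q}
\frac{d\Q}{d\W}=\exp\left(\hat c+\int_0^T\int_0^t(f-\kappa)(t,s)dX_sdX_t\right),\qquad e^{-V^{\hat\gamma}_T}=e^{c-\hat c}\frac{d\Q}{d\PP}.
\end{equation}
Since $g(t,s)=0$ for $s\leq\tau(t)$, we have $\E_{\Q}[b_t\mid\mathcal G_t]=0$ for a.e. $t$. Therefore
\begin{equation}\label{zero}
\E_{\Q}[V^\gamma_T]=0\quad\mbox{for all }\gamma\in\A(\tau)\mbox{ with }\E_{\Q}\left[\int_0^T\gamma_t^2dt\right]<\infty.
\end{equation}

Take the $\Q$-expectation of the logarithm of the first identity in (\ref{Q}). By Girsanov's theorem the left side gives $\frac12\int_0^T\int_0^tg^2dsdt$. The term with $\kappa$ contributes nothing, by (\ref{zero}). By the It\^o isometry the term with $f$ contributes
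$$\int_0^T\E_{\Q}\left[b_t\int_0^tf(t,s)dX_s\right]dt=-\int_0^T\int_0^tf(t,s)\tilde g(t,s)dsdt.$$
Hence $\hat c=\int_0^T\int_0^t(f\tilde g+\frac12g^2)dsdt$. By (\ref{Q}) the expected utility of $\hat\gamma$ is $-e^{c-\hat c}$, which is (\ref{value}).

\medskip\noindent
\textbf{Step II:} Let $\gamma\in\A(\tau)$ have finite expected utility, and let $V=V^\gamma$ be a $\W$-martingale. We show that $\gamma$ does no better than $\hat\gamma$. By (\ref{holder}) and Doob's inequality, $\sup_tV_t^-$ has moments of all orders under $\W$. By (\ref{holder}) for the Gaussian measure $\Q$, it is $\Q$-integrable.

The times $\rho_n:=T\wedge\inf\{t:\int_0^t\gamma_s^2ds\geq n\}$ are stopping times of the delayed filtration, so $\gamma\I_{[0,\rho_n]}\in\A(\tau)$. By (\ref{zero}), $\E_{\Q}[V_{\rho_n}]=0$, and Fatou's lemma gives $\E_{\Q}[V_T]\leq0$. Also $\E_{\Q}[V^{\hat\gamma}_T]=0$ by (\ref{zero}). From (\ref{Q}) and Jensen's inequality,
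$$\E_{\PP}[e^{-V_T}]=e^{c-\hat c}\,\E_{\Q}\left[e^{V^{\hat\gamma}_T-V_T}\right]\geq e^{c-\hat c}.$$

\medskip\noindent
\textbf{Step III:} We prove (i). Let $\psi$ be a profile and let $t_0$ be its first zero. Suppose that $t_0>0$, and put $s:=\tau(t_0-)<t_0$. For $s\leq t<t_0$ we have $q_\tau(s,t)=0$, so $\psi(s)\leq2\psi(t)$. Letting $t\uparrow t_0$ gives $\psi(s)=0$, a contradiction. Hence $\Delta(\tau)=0$.

By Theorem \ref{thm1}(i) and (\ref{holder}), every strategy with finite expected utility has a gain process which is a $\W$-martingale. Step II shows that $\hat\gamma$ is a maximizer, and it is unique by Theorem \ref{thm1}(i).

\medskip\noindent
\textbf{Step IV:} We prove (ii). Since $\tau(t^*-)=t^*$, there are $0<s_0<s_1<\cdots$ increasing to $t^*$ with $\tau(s_{k+1})\geq s_k$. A position held on $(s_{2k-1},s_{2k}]$ may then be any $\F_{s_{2k-2}}$-measurable random variable. Under $\W$ the variables
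$$\xi_k:=\frac{X_{s_{2k}}-X_{s_{2k-1}}}{\sqrt{s_{2k}-s_{2k-1}}},\quad k\geq1,$$
are independent and standard normal. By symmetry and Jensen's inequality,
$$\E_{\W}\left[\log|1-\xi_1/2|\right]=\tfrac14\E_{\W}\left[\log\left((1-\xi_1^2/4)^2\right)\right]\leq\tfrac14\log\tfrac{11}{16}<0.$$
By the strong law of large numbers, the products $\Pi_{n,k}:=\prod_{n<i\leq k}(1-\xi_i/2)$ tend to $0$ exponentially fast as $k\to\infty$, a.s. For $n\geq0$ define
$$\gamma^n_t:=\sum_{k>n}\frac{\Pi_{n,k-1}}{2\sqrt{s_{2k}-s_{2k-1}}}\,\I_{s_{2k-1}<t\leq s_{2k}}.$$
The norm $\|\gamma^n\|$ in $L^2[0,T]$ is finite a.s., and its law does not depend on $n$. The gain at time $s_{2k}$, $k\geq n$, is $1-\Pi_{n,k}$, so the terminal gain is $1$. For any $\F_{s_{2n}}$-measurable $\zeta$, the strategy $\zeta\gamma^n$ belongs to $\A(\tau)$ and has terminal gain $\zeta$.

Let $Y$ be $\F_{t^*}$-measurable. Choose $1\leq C_1\leq C_2\leq\cdots$ with $\W(\|\gamma^0\|>C_j)\leq2^{-j}$. Since $X$ is continuous, the $\sigma$-algebras $\F_{s_k}$ generate $\F_{t^*}$. So there are $n_1<n_2<\cdots$ and $\F_{s_{2n_j}}$-measurable variables $Y_j$ such that
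$$\W\left(|Y-Y_j|>2^{-j}/C_{j+1}\right)\leq2^{-j},\quad j\geq1.$$
Put $Y_0:=0$. By the Borel--Cantelli lemma, a.s. $|Y_j-Y_{j-1}|\,\|\gamma^{n_j}\|\leq3\cdot2^{-j}$ for all large $j$. Hence
$$\gamma:=\sum_{j\geq1}(Y_j-Y_{j-1})\gamma^{n_j}$$
converges in $L^2[0,T]$ a.s. At each time only finitely many terms are nonzero, so $\gamma\in\A(\tau)$. The $j$th partial sum has terminal gain $Y_j$, and these gains converge to $V^\gamma_T$ in probability. Thus $V^\gamma_T=Y$. Large constants $Y$ show that the value is $0$. It is not attained because the utility is strictly negative.
\qed

\section{Proof of Theorem \ref{thm3}}\label{sec:4}

\noindent
\textbf{Proof:} We treat the two directions in turn.

\medskip\noindent
\textbf{Step I:} Suppose that a delay $\tau$ satisfies (\ref{bound}) and has a profile $\psi$ with $\ell:=\psi(0)>0$. We show that (\ref{log}) fails. By (\ref{holder}), $q_\tau(s,t)\leq ML(t-s)^\beta$ for $s<t$.

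Let $t_k$ be the first time at which $\psi$ equals $3^{-k}\ell$, and let $d_k:=t_{k+1}-t_k>0$. Then $\sum_{k\geq0}d_k\leq T$, and (\ref{profile}) gives
$$3^{-k-1}\ell\leq ML(d_k)^\beta,\quad k\geq0.$$
So $-\log L(d_k)\leq C(k+1)$ for some constant $C>0$. Since $L$ is nondecreasing, the set $\{x:-\log L(x)>C(k+1)\}$ has measure at most $d_k$. Hence
$$-\int_0^T\log L(x)dx\leq C\Big(T+\sum_{k\geq0}d_k\Big)<\infty.$$
Thus (\ref{log}) implies $\Delta(\tau)=0$ for every delay which satisfies (\ref{bound}), and Theorem \ref{thm1}(i) applies.

\medskip\noindent
\textbf{Step II:} Suppose that (\ref{log}) fails, and put $\tilde L:=(L/M)^{1/\beta}$. Then $\log\tilde L$ is integrable, so the numbers
$$d_k:=2^{-k}+\left|\{x\in(0,T]:\ \tilde L(x)<2^{-k/2}\}\right|,\quad k\geq0,$$
are summable. Choose $n\geq1$ with $\sum_{k\geq n-1}d_k\leq T$. Since $\tilde L$ is nondecreasing, $\tilde L(d_k)\geq2^{-k/2}$ for $k\geq n-1$.

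Set $t_n:=0$ and $t_{k+1}:=t_k+d_{k-1}$ for $k\geq n$. Let $\psi$ equal $2^{-k/2}$ at $t_k$, be linear between these points, and vanish on $[\lim_kt_k,T]$. Suppose that $s\leq t$ and $\psi(s)>2\psi(t)$. Then $t_k\leq s<t_{k+1}$ for some $k\geq n$, and $\psi(t)<\psi(t_{k+2})$. Hence $t-s>t_{k+2}-t_{k+1}=d_k$, and
$$\psi(s)-2\psi(t)\leq2^{-k/2}\leq\tilde L(t-s).$$
Let $\tau'$ and $\gamma$ be given by Lemma \ref{lem2} for this $\psi$. By (\ref{holder}) and (\ref{dom}),
$$\PP(\tau'(t)>s)\leq M\tilde L(t-s)^\beta=L(t-s),\quad 0\leq s<t\leq T.$$
So $\tau'$ satisfies (\ref{bound}). It is strict on almost every path, and since $\PP\sim\W$ we have $V^\gamma_T\geq0$ a.s. and $\PP(V^\gamma_T\geq1)>0$. As in Step I of the proof of Theorem \ref{thm1}, problem (\ref{problem}) has no maximizer for $\tau'$.
\qed

\end{document}
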